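# Linear Fits Measure the Capacity of Monotonic Functions of Dependent Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a monotonic classifier on $\mathbb R^d$ whose inputs are jointly Gaussian with an arbitrary covariance matrix. We ask how many examples are needed to learn $f$ to error $\epsilon$. Each possible linear fit $\mathbf w$ of a monotonic function defines a weighted norm $\|\mathbf x\|_{\mathbf w}=\sum_i w_i|x_i|$. Let $K$ be the largest value of $-\log E\exp(-\|\mathbf x\|_{\mathbf w}/\epsilon)$ over these fits.

We show that for every covariance, the logarithm of the optimal sample size lies between $\Omega(K)$ and $O(K^2\log d)$. It equals $K$, up to factors polylogarithmic in $d$, for all walk-summable models, all graphical models of bounded treewidth and all well-conditioned covariances. The first two classes need no bound on the strength of the dependence. The exponent $\sqrt d/\epsilon$ known for independent inputs is a special case.

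We also consider the sample size at which every monotonic fit to the data generalizes. For every covariance, it is governed by the small ball probabilities of the same norms.

## 1 Introduction and Background

Many prediction problems come with the knowledge that the target is monotonic in each input, as when default risk is predicted from income and debt. How much data this knowledge saves depends on the input distribution. If the inputs move together, the problem is nearly one dimensional. If they lie on a decreasing surface, no two points are comparable and the constraint is empty.

Magdon-Ismail and Sill [15] showed that for jointly Gaussian inputs, a linear fit recovers the directions of monotonicity whatever the dependence. Their interest in dependence came from experiments of Sill [18], which indicate that it can greatly reduce the capacity of monotonic functions. They noted that no theory was available for this effect. We measure capacity by the sample size at which generalization begins, which leads to two problems.

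(i) For a given covariance, how many examples does the best learner need?

(ii) How many are needed before an arbitrary monotonic fit to the data can be trusted?

Problem (i) is well understood for independent inputs. Bshouty and Tamon [5] learn monotonic functions on the Boolean cube from $\exp(\tilde O(\sqrt d/\epsilon))$ examples, and this is nearly optimal [3]. Harms and Yoshida [10] and Black [2] treat product measures on $\mathbb R^d$. Low degree learning has recently been extended to high temperature spin systems [6]. In fixed dimension with uniform inputs, the metric entropy [9] and the shape of random antichains [8] are known.

These results concern independent or weakly dependent inputs. We know of no earlier upper and lower bounds that follow the individual input distribution. For Gaussian inputs we obtain such bounds from the linear fit.

### 1.1 Preliminary Definitions and Results

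Throughout, $d\ge2$ and $\mathbf x$ has law $\gamma=N(\mathbf 0,\Sigma)$ with $\Sigma$ invertible. The letter $G$ denotes a standard normal variable, and $C$ and all implied constants are absolute. Vectors are compared coordinatewise, and $\preceq$ is the semidefinite order.

We take *monotonic* to mean non-decreasing in every variable. Other directions $\mathbf m\in\{\pm1\}^d$ are covered by replacing $\Sigma_{ij}$ with $m_im_j\Sigma_{ij}$.

A learner knows $\Sigma$ and receives $N$ independent examples $(\mathbf x_j,f(\mathbf x_j))$ of a monotonic $f:\mathbb R^d\to\{\pm1\}$. Its *risk* is the probability of misclassifying a fresh input, maximized over $f$. We study two sample sizes.

- $N_{\rm opt}(\epsilon)$ is the least $N$ for which some learner has risk at most $\epsilon$.
- $N_{\rm fit}(\epsilon)$ is the least $N$ for which every learner that returns a monotonic classifier consistent with the data has risk at most $\epsilon$.

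The slope of the least squares linear fit to $f$ is $\mathbf w^f=\Sigma^{-1}E[\mathbf xf(\mathbf x)]$. Put
$$\mathcal W=\{\mathbf w\ge\mathbf 0:\ \mathbf w^T\Sigma\mathbf w\le1\}.$$

**Lemma 1.1 (Linear fit, after [15].)** *If $f:\mathbb R^d\to[-1,1]$ is monotonic, then $\mathbf w^f\in\mathcal W$. If $f$ is also smooth with bounded gradient, then $\mathbf w^f=E\nabla f$.*

*Proof:* The second claim is Gaussian integration by parts, and it gives $\mathbf w^f\ge\mathbf 0$. Mollification preserves monotonicity, so $\mathbf w^f\ge\mathbf 0$ in general. Finally, $(\mathbf w^f)^T\mathbf x$ is an orthogonal projection of $f$ in $L^2(\gamma)$, so its variance is at most 1. ■

Conversely, every $\mathbf w\in\mathcal W$ with $\mathbf w^T\Sigma\mathbf w=1$ is $\sqrt{\pi/2}$ times the linear fit of $\mathrm{sign}(\mathbf w^T\mathbf x)$.

**Definition 1.2** *With $\|\mathbf x\|_{\mathbf w}=\sum_iw_i|x_i|$, let*
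$$K(\epsilon)=\sup_{\mathbf w\in\mathcal W}-\log E\,e^{-\|\mathbf x\|_{\mathbf w}/\epsilon},\qquad H(\epsilon)=\sup_{\mathbf w\in\mathcal W}-\log \mathbb P\big[\|\mathbf x\|_{\mathbf w}\le\epsilon\big].$$

By Hölder's inequality, $K$ is the maximum of a concave function over a convex set.

**Lemma 1.3** *Let $0<\epsilon<1$.*

*(i) $K(t/a)\le aK(t)$ for $t>0$ and $a\ge1$.*

*(ii) $K(\epsilon)$ and $H(\epsilon)$ are at least $\log(1/\epsilon)$.*

*(iii) $K(\epsilon/H(\epsilon))\le2H(\epsilon)$.*

*Proof:* Part (i) is Jensen's inequality. For (ii), take $\mathbf w$ supported on one coordinate, and note that $Ee^{-|G|/\epsilon}$ and $\mathbb P[|G|\le\epsilon]$ are at most $\epsilon$. For (iii), use $Ee^{-\|\mathbf x\|_{\mathbf w}/t}\ge e^{-\epsilon/t}\,\mathbb P[\|\mathbf x\|_{\mathbf w}\le\epsilon]$ with $t=\epsilon/H(\epsilon)$. ■

For a non-negative diagonal matrix $\Omega$, write
$$\Sigma_\Omega=(\Sigma^{-1}+\Omega)^{-1},\qquad s_i(\Omega)=\sqrt{(\Sigma_\Omega)_{ii}},\qquad \Delta(\Omega)=\mathrm{KL}\big(N(\mathbf 0,\Sigma_\Omega)\,\|\,\gamma\big).$$
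Our sharpest bound applies when each $\Sigma_\Omega$ has an approximate square root with nearly sparse rows.

**Definition 1.4** *For $\beta\ge1$, the matrix $\Sigma$ is $\beta$-local if for every non-negative diagonal $\Omega$ there are a matrix $V$ with $d$ rows and a number $\kappa\ge1$ such that*
$$VV^T\preceq\Sigma_\Omega\preceq\kappa VV^T,\qquad \kappa\sum_j|V_{ij}|\le\beta\,s_i(\Omega)\quad\text{for all }i.$$

Every $\Sigma$ is $\sqrt d$-local, by taking $V=\Sigma_\Omega^{1/2}$. Locality is unchanged by rescaling the inputs or flipping their signs, so it does not depend on the monotonicity directions.

### 1.2 Contribution

Our main result, Theorem 2.1, states that for every $\beta$-local covariance,
$$\tfrac1{16}\,e^{K/68}\ \le\ N_{\rm opt}(\epsilon)\ \le\ d^{\,CK\min(K,\beta)},\qquad K=K(\epsilon).$$
Thus, for arbitrary Gaussian inputs, monotonic functions are learnable from quasi-polynomially many examples if and only if $K$ is polylogarithmic in $d$.

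Proposition 2.6 shows that $\beta=O(\log d)$ for the standard models of dependence. These include all Gaussians with non-negative partial correlations, Markov chains and trees, factor models with boundedly many factors, and well-conditioned covariances. For each such distribution and each of the $2^d$ choices of directions, the theorem determines $\log N_{\rm opt}$ within a factor $O(\log^2d)$. For general $\Sigma$ we have not closed the gap between $K$ and $K^2$.

Theorem 3.1 addresses problem (ii) for every covariance:
$$\tfrac13e^{H(5\epsilon)}\ \le\ N_{\rm fit}(\epsilon)\ \le\ \exp\Big(C\,H\big(\epsilon/(C\sqrt{\log d})\big)\Big).$$

Appendix A evaluates the bounds in some examples.

- A common correlation $r\in[0,\frac12]$ changes the exponent $\sqrt d/\epsilon$ to $\min(\sqrt d,r^{-1/2})/\epsilon$. For fixed $r>0$ and $\epsilon$, the best learner needs polynomially many examples, while an arbitrary monotonic fit needs exponentially many.
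- For random walk inputs and fixed $\epsilon$, the sample size is quasi-polynomial if all directions agree. It is $\exp(\tilde\Theta(d^{2/3}))$ if they alternate.

### 1.3 Paper Outline

Section 2 proves the bounds for the best learner and identifies models for which they match. Section 3 treats monotonic fits. Section 4 states what remains open.

## 2 The Sample Complexity of the Best Learner

**Theorem 2.1 (Optimal sample size.)** *Let $0<\epsilon\le1/48$ and $K=K(\epsilon)$. For every $\Sigma$,*
$$\tfrac1{16}e^{K/68}\le\tfrac1{16}e^{K(68\epsilon)}\le N_{\rm opt}(\epsilon)\le d^{\,CK^2}.$$
*If $\Sigma$ is $\beta$-local, then also $N_{\rm opt}(\epsilon)\le d^{\,C\beta K}$.*

### 2.1 The Lower Bound

The hard target is a random union of orthants, confined to a slab along a linear decision boundary. It is a continuous form of Talagrand's random DNF [20].

*Proof:* **(Theorem 2.1, lower bound.)** The first inequality is Lemma 1.3(i). For the second, fix $\mathbf w$ with positive entries and $\mathbf w^T\Sigma\mathbf w=1$, and set $L=Ee^{-\|\mathbf x\|_{\mathbf w}/(68\epsilon)}$. By scaling and continuity, the supremum of $1/L$ over such $\mathbf w$ is $e^{K(68\epsilon)}$. So it suffices to show that every learner with $N\le1/(16L)$ examples has risk greater than $\epsilon$.

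Put $\boldsymbol\lambda=\mathbf w/(48\epsilon)$ and $S=\{-1\le\boldsymbol\lambda^T\mathbf x\le0\}$. Then
$$p:=\gamma(S)=\mathbb P[0\le G\le48\epsilon]\ge16\epsilon.$$
Draw a Poisson process on $\mathbb R^d$ with intensity $\nu(d\mathbf y)=(\prod_i\lambda_i)e^{\boldsymbol\lambda^T\mathbf y}d\mathbf y$. The orthant $O_{\mathbf x}=\{\mathbf y\le\mathbf x\}$ has $\nu(O_{\mathbf x})=e^{\boldsymbol\lambda^T\mathbf x}$.

Define $f(\mathbf x)=+1$ if $\boldsymbol\lambda^T\mathbf x>0$, or if $\mathbf x\in S$ and $O_{\mathbf x}$ contains a point of the process. Otherwise let $f(\mathbf x)=-1$. This $f$ is monotonic.

For $\mathbf x,\mathbf x'\in S$, the identity $2\min(a,b)=a+b-|a-b|$ gives
$$\nu(O_{\mathbf x}\cap O_{\mathbf x'})\le e^{-\|\mathbf x-\mathbf x'\|_{\boldsymbol\lambda}/2}.$$
Now let $\mathbf x,\mathbf x'$ be independent with law $\gamma$. If both lie in $S$, then so does their midpoint. The midpoint lies in $S$ with probability at most $\sqrt2p$. It is independent of $\mathbf x-\mathbf x'$, which has the law of $\sqrt2\mathbf x$. Since $48\sqrt2<68$,
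$$E\big[1_S(\mathbf x)1_S(\mathbf x')\,\nu(O_{\mathbf x}\cap O_{\mathbf x'})\big]\le\sqrt2\,pL.\tag{1}$$

Given the training inputs and a test input $\mathbf x\in S$, split $O_{\mathbf x}$ in two. The *shared* part is covered by the orthants of the training inputs in $S$, and the *private* part is the rest. Call $\mathbf x\in S$ *isolated* if its shared part has $\nu$-mass at most $1/(2e)$. By (1) and Markov's inequality, the test input is isolated with probability at least
$$p\,(1-2\sqrt2\,eNL)>p/2.$$

Fix inputs for which $\mathbf x$ is isolated. The private part has mass $b\in[1/(2e),1]$, and the training labels depend only on the process outside it. With probability at least $e^{-1/(2e)}>0.83$, the shared part contains no point. In that case $f(\mathbf x)=+1$ exactly when the private part contains a point, so any prediction is wrong with probability at least $\min(e^{-b},1-e^{-b})>0.16$.

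The error averaged over $f$ therefore exceeds $\frac18\cdot\frac p2\ge\epsilon$. ■

### 2.2 The Upper Bound

We show that a linear fit in suitable nonlinear features approximates every monotonic function.

**Proposition 2.2** *Let $0<\epsilon\le1/48$ and $K=K(\epsilon)$, and let $\Sigma$ be $\beta$-local. There is a subspace $\mathcal F\subset L^2(\gamma)$ of dimension at most $d^{\,CK\min(K,\beta)}$ such that every monotonic $f:\mathbb R^d\to[-1,1]$ has squared distance at most $16\epsilon$ from $\mathcal F$.*

The proof uses three lemmas. The first converts the value of $K$ into covariances $\Sigma_\Omega$ that are close to $\Sigma$ in divergence and have small weighted standard deviations. It rests on writing the Laplace density as a normal scale mixture [1].

**Lemma 2.3** *For any $\epsilon>0$, there are non-negative diagonal matrices $\Omega_0,\dots,\Omega_d$ and a convex combination $\bar{\mathbf s}$ of the vectors $\mathbf s(\Omega_l)$ such that*
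$$\Delta(\Omega_l)\le K(\epsilon)\ \text{ for all }l,\qquad \mathbf w^T\bar{\mathbf s}\le3\epsilon K(\epsilon)\ \text{ for all }\mathbf w\in\mathcal W.$$

*Proof:* Fix $\mathbf w\in\mathcal W$ and put $\boldsymbol\lambda=\mathbf w/\epsilon$. Let $\Omega$ have diagonal entries $\omega_i=\lambda_i^2/G_i^2$, where the $G_i$ are standard normals independent of each other and of $\mathbf x$. Then $Ee^{-\omega_it^2/2}=e^{-\lambda_i|t|}$ for all $t$. Setting $U=\frac12\mathbf x^T\Omega\mathbf x$, this identity and its derivative in $t$ give
$$E[e^{-U}\mid\mathbf x]=e^{-\|\mathbf x\|_{\boldsymbol\lambda}},\qquad E[Ue^{-U}\mid\mathbf x]=\tfrac12\|\mathbf x\|_{\boldsymbol\lambda}\,e^{-\|\mathbf x\|_{\boldsymbol\lambda}}.$$

Let $\mu$ be the law of $(\Omega,\mathbf x)$. Let $\tilde\mu$ be the probability measure proportional to $e^{-U}\mu$, with expectation $\tilde E$. Under $\tilde\mu$, the law of $\mathbf x$ given $\Omega$ is $N(\mathbf 0,\Sigma_\Omega)$. Hence
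$$\begin{aligned}K(\epsilon)\ \ge\ -\log Ee^{-U}&=\mathrm{KL}(\tilde\mu\|\mu)+\tilde EU\\&\overset{(a)}{\ge}\tilde E\Delta(\Omega)+\tfrac12\tilde E\|\mathbf x\|_{\boldsymbol\lambda}\\&\overset{(b)}{=}\tilde E\Big[\Delta(\Omega)+\frac{\mathbf w^T\mathbf s(\Omega)}{\sqrt{2\pi}\,\epsilon}\Big].\end{aligned}$$
Here (a) uses the chain rule for divergence and the preceding display, and (b) uses $E|G|=\sqrt{2/\pi}$.

Let $\mathcal S=\{\mathbf s(\Omega):\Delta(\Omega)\le K(\epsilon)\}$. We have shown that each $\mathbf w\in\mathcal W$ has some $\mathbf s\in\mathcal S$ with $\mathbf w^T\mathbf s\le\sqrt{2\pi}\,\epsilon K(\epsilon)$. The set $\mathcal W$ is compact and convex, and $\sqrt{2\pi}<3$. The minimax theorem therefore gives a suitable $\bar{\mathbf s}$ in the convex hull of $\mathcal S$. By Carathéodory's theorem, $d+1$ points of $\mathcal S$ suffice. ■

Write $\mathbf x=\Sigma^{1/2}\mathbf z$ with $\mathbf z$ standard normal, so that $x_i=\mathbf a_i^T\mathbf z$ with $\mathbf a_i=\Sigma^{1/2}\mathbf e_i$. We regard functions of $\mathbf x$ as functions of $\mathbf z$. For a matrix $R$ of operator norm at most 1, the Mehler operator is
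$$\Gamma(R)h(\mathbf z)=E_{\mathbf z'}\,h\big(R^T\mathbf z+(I-R^TR)^{1/2}\mathbf z'\big),$$
where $\mathbf z'$ is an independent copy of $\mathbf z$.

We use the following standard facts [11]. First, $\Gamma(R)\Gamma(R')=\Gamma(RR')$ and $\Gamma(R)^*=\Gamma(R^T)$. Second, if $R$ is symmetric with eigenvalues $r_j$, then $\Gamma(R)$ is diagonal in a Hermite basis, with eigenvalues $\prod_jr_j^{\alpha_j}$ for $\alpha\in\mathbb Z_{\ge0}^d$. In particular, $\mathrm{tr}\,\Gamma(R)=1/\det(I-R)$ when $0\preceq R\prec I$.

The second lemma says that the linear fit controls the sensitivity of a monotonic function to Gaussian noise of any shape. The proof is the rotation argument of Maurey and Pisier [17].

**Lemma 2.4** *If $f:\mathbb R^d\to[-1,1]$ is monotonic and $0\preceq R\preceq I$, then*
$$\langle f,(I-\Gamma(R))f\rangle\le\sqrt{\pi/2}\,\sum_iw_i^f\sqrt{\mathbf a_i^T(I-R)\mathbf a_i}.$$

*Proof:* Both sides are continuous in $f\in L^2$, so by mollification we may assume that $f$ is smooth with bounded gradient. Write $R=\cos\Theta$ with $0\preceq\Theta\preceq\frac\pi2I$, and put
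$$\mathbf z_t=\cos(t\Theta)\mathbf z+\sin(t\Theta)\mathbf z'.$$
Each $\mathbf z_t$ is standard normal. Its derivative $\dot{\mathbf z}_t$ is independent of it and has covariance $\Theta^2$.

The left side of the lemma equals $\frac12E(f(\mathbf z_1)-f(\mathbf z_0))^2$, which is at most $E|f(\mathbf z_1)-f(\mathbf z_0)|$. Since $\partial f/\partial x_i\ge0$, Lemma 1.1 bounds this by
$$\int_0^1\sum_iE\Big[\frac{\partial f}{\partial x_i}\Big]\,E|\mathbf a_i^T\dot{\mathbf z}_t|\,dt=\sqrt{2/\pi}\sum_iw_i^f\,|\Theta\mathbf a_i|.$$
Finally, $\theta^2\le\frac{\pi^2}4(1-\cos\theta)$ on $[0,\frac\pi2]$. ■

The third lemma will bound the number of functions that are stable under resampling along a family of non-orthogonal directions. It applies the randomized Kaczmarz estimate [19] to all exterior powers.

**Lemma 2.5** *Let $\mathbf u_1,\dots,\mathbf u_M\in\mathbb R^d$ have norm at most 1. Suppose that at most $k$ eigenvalues of $\kappa\sum_j\mathbf u_j\mathbf u_j^T$ are below $\frac12$. Let $\Pi$ be a product of $\ell$ matrices drawn independently and uniformly from the $R_j=I-\mathbf u_j\mathbf u_j^T$, and put $\tau=\ell/(2\kappa M)$. Then for $D>0$,*
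$$E\det(I+D\,\Pi^T\Pi)\le e^{\tau k}(1+De^{-\tau})^d.$$

*Proof:* For symmetric $A$, let $A^{[r]}=\frac{d}{dt}\wedge^r(I+tA)\big|_{t=0}$. This operator is linear in $A$, and its eigenvalues are the sums of $r$ of the $d$ eigenvalues of $A$.

Because $\mathbf u_j\mathbf u_j^T$ has rank at most one, $\wedge^rR_j=I-(\mathbf u_j\mathbf u_j^T)^{[r]}$. Also $0\preceq\wedge^rR_j\preceq I$. Therefore
$$\frac1M\sum_j(\wedge^rR_j)^2\preceq\frac1M\sum_j\wedge^rR_j\preceq\Big(1-\frac{r-k}{2\kappa M}\Big)I.$$
Applying this once for each factor of $\Pi$ gives $E\|\wedge^r\Pi\|_F^2\le\binom dre^{-\tau(r-k)}$. The lemma follows from
$$\det(I+D\,\Pi^T\Pi)=\sum_{r=0}^dD^r\|\wedge^r\Pi\|_F^2.\qquad■$$

*Proof:* **(Proposition 2.2.)** By Lemmas 1.1 and 2.3, every monotonic $f$ satisfies
$$\sum_iw_i^fs_i(\Omega)\le3\epsilon K\tag{2}$$
for one of $d+1$ fixed matrices $\Omega$, each with $\Delta(\Omega)\le K$. We fix one such $\Omega$ and construct a subspace for the functions satisfying (2). The sum of the $d+1$ subspaces is then $\mathcal F$.

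Let $Q=\Sigma^{-1/2}\Sigma_\Omega\Sigma^{-1/2}$, with eigenvalues $q_j\in(0,1]$. Then
$$\mathbf a_i^TQ\mathbf a_i=s_i(\Omega)^2,\qquad\Delta(\Omega)=\tfrac12\sum_j(q_j-1-\log q_j).$$
Call $j$ *slow* if $q_j<\frac12$, and let $k$ be the number of slow indices. For $q\le\frac12$ we have $q-1-\log q\ge\frac14\log(1/q)$. Hence $\sum_{\rm slow}\log(1/q_j)\le8K$, and so $k\le12K$.

Put $\delta=1/(16K^2)$ and $D=2/\delta$, noting that $K\ge1$ by Lemma 1.3(ii). Then
$$Z:=\prod_{j\ \rm slow}\Big(1+\frac1{\delta q_j}\Big)\le D^ke^{8K}.\tag{3}$$

*Step 1: small noise in all directions.* This step is an anisotropic form of the argument of [13]. Let $R_0=I-\delta Q$. Lemma 2.4 and (2) give $\langle f,(I-\Gamma(R_0))f\rangle\le\epsilon$. If $P_0$ is the spectral projection of $\Gamma(R_0)$ onto $[\frac12,1]$, then
$$\|f-P_0f\|^2\le2\epsilon.$$

A multi-index $\alpha$ in the range of $P_0$ satisfies $\sum_j\alpha_jq_j\le1/\delta$. Its slow entries can be chosen in at most $Z$ ways, and its other entries sum to at most $D$. Thus
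$$\mathrm{rank}\,P_0\le Z\min\{(d+1)^D,(D+1)^d\}.$$
If $K\ge d$, the logarithm of this bound is $O(K+d\log K)=O(K\log d)$, which proves the proposition in that case.

Assume from now on that $K<d$. Then $\log D=O(\log d)$ and $\log Z=O(K\log d)$. The range of $P_0$ has dimension $d^{O(K^2)}$, which is the first of the two bounds.

*Step 2: large noise in one direction.* Take $V$ and $\kappa$ from Definition 1.4, and let $\mathbf u_1,\dots,\mathbf u_M$ be the columns of $\Sigma^{-1/2}V$. Then
$$Q/\kappa\preceq\sum_j\mathbf u_j\mathbf u_j^T\preceq I,\qquad\mathbf a_i^T\mathbf u_j=V_{ij}.$$
In particular, Lemma 2.5 applies. Put $\eta=4\beta K/(\kappa M)$. By appending zero columns to $V$, we may assume $\eta\le\frac12$.

Let $T=\frac1M\sum_{j=1}^M\Gamma(R_j)$, so that $0\preceq T\preceq I$. Lemma 2.4, locality and (2) give
$$\langle f,(I-T)f\rangle\le\frac{\sqrt{\pi/2}}M\sum_iw_i^f\sum_j|V_{ij}|\le\epsilon\eta.$$
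If $P_1$ is the spectral projection of $T$ onto $[1-\eta,1]$, then $\|f-P_1f\|^2\le\epsilon$.

Now consider the finite rank operator $P_0P_1P_0$. We have
$$\langle f,(I-P_0P_1P_0)f\rangle=\|f-P_0f\|^2+\|(I-P_1)P_0f\|^2\le2\epsilon+(\sqrt\epsilon+\sqrt{2\epsilon})^2\le8\epsilon.$$
The eigenvectors of $P_0P_1P_0$ with eigenvalue at least $\frac12$ therefore span a space within squared distance $16\epsilon$ of $f$. Its dimension is at most $2\,\mathrm{tr}(P_0P_1)$.

*Step 3: the trace.* Take $\ell=\lceil2\kappa M\log(dD)\rceil$, let $\Pi$ and $\tau$ be as in Lemma 2.5, and put $A=\Pi^T\Pi$. Since $T^\ell=E\Gamma(\Pi)$, Jensen's inequality gives $T^{2\ell}\preceq E\Gamma(A)$. Also $P_0\preceq2\Gamma(R_0)$ and $P_1\preceq e^{4\eta\ell}T^{2\ell}$. Hence
$$\mathrm{tr}(P_0P_1)\le2e^{4\eta\ell}\,E\,\mathrm{tr}\big(\Gamma(R_0)\Gamma(A)\big)=2e^{4\eta\ell}\,E\det\big(I-A^{1/2}R_0A^{1/2}\big)^{-1}.\tag{4}$$

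The last matrix equals $(I-A)+A^{1/2}(\delta Q)A^{1/2}$. This is $J^TFJ$, where $F=\mathrm{diag}(I,\delta Q)$ and $J$ is the isometry obtained by stacking $(I-A)^{1/2}$ on $A^{1/2}$. The standard inequality $(J^TFJ)^{-1}\preceq J^TF^{-1}J$ gives
$$\det\big(I-A^{1/2}R_0A^{1/2}\big)^{-1}\le\det\big(I+A^{1/2}(\delta Q)^{-1}A^{1/2}\big).$$

Let $Y$ agree with $(\delta Q)^{-1}$ on the slow eigenspace and vanish on its orthogonal complement. Then $(\delta Q)^{-1}\preceq DI+Y$. Since $A\preceq I$, we have $\det(I+A^{1/2}YA^{1/2})\le\det(I+Y)=Z$. For positive semidefinite $B,B'$,
$$\det(I+B+B')\le\det(I+B)\det(I+B').$$
The inverse determinant in (4) is therefore at most $Z\det(I+DA)$.

Now apply Lemma 2.5, using $De^{-\tau}\le1/d$ and $4\eta\ell=32\beta K\tau$:
$$\mathrm{tr}(P_0P_1)\le2Z\exp(32\beta K\tau+k\tau+1).$$
Since $\tau\le\log(dD)+1=O(\log d)$, this is $d^{O(\beta K)}$. ■

*Proof:* **(Theorem 2.1, upper bounds.)** Apply Proposition 2.2 with $\epsilon/32$, recalling that $K(\epsilon/32)\le32K$ and that every $\Sigma$ is $\sqrt d$-local. Let $\phi_1,\dots,\phi_n$ be an orthonormal basis of $\mathcal F$, and put
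$$\hat f=\sum_i\hat c_i\phi_i,\qquad \hat c_i=\frac1N\sum_jf(\mathbf x_j)\phi_i(\mathbf x_j).$$
Each $\hat c_i$ has mean $\langle f,\phi_i\rangle$ and variance at most $1/N$. So $\mathrm{sign}(\hat f)$ errs with probability at most
$$E\|\hat f-f\|^2\le\epsilon/2+n/N.$$
Take $N=\lceil2n/\epsilon\rceil$, and use $1/\epsilon\le e^K$. ■

The same estimator applies to regression with targets in $[-1,1]$ under squared loss, and it tolerates noise. Independent additive noise of mean zero and variance $\sigma^2$ multiplies $N$ by $1+\sigma^2$. For label flips with known probability $p<\frac12$, divide $\hat f$ by $1-2p$ and multiply $N$ by $(1-2p)^{-2}$.

### 2.3 Input Densities for Which the Bounds Match

A Gaussian is *walk-summable* [16] if, after the variables are rescaled, its precision matrix $\Sigma^{-1}$ is diagonally dominant. This includes every Gaussian with non-negative partial correlations. The *graph* of a Gaussian joins $i$ and $j$ when $(\Sigma^{-1})_{ij}\ne0$.

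**Proposition 2.6**

*(i) A walk-summable $\Sigma$ is $4\log(3d^4)$-local.*

*(ii) If the graph has treewidth $t$, then $\Sigma$ is $\sqrt{(t+1)(1+\log_2d)}$-local.*

*(iii) Every marginal of a $\beta$-local Gaussian is $\beta$-local.*

*(iv) If $\Sigma$ is $\beta$-local and $\Sigma\preceq\Sigma'\preceq c\Sigma$, then $\Sigma'$ is $c\beta$-local. In particular, a covariance with condition number $c$ is $c$-local.*

Parts (ii) and (iii) together cover factor models and state space models of bounded hidden dimension. Part (i) borrows the idea of a random elimination order from [14]. Part (ii) is nested dissection, which is used similarly in [12].

*Proof:* The hypotheses of (i) and (ii) are preserved when $\Omega$ is added to $\Sigma^{-1}$, so for these parts it suffices to treat $\Omega=0$. Let $\sigma_i=\sqrt{\Sigma_{ii}}$. We take $\kappa=1$ and let $V$ be the Cholesky factor of $\Sigma$ in a suitable order of the variables.

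Write $E[x_i\mid\mathbf x_A]=\sum_{j\in A}h^A_{ij}x_j$, and let $A_j$ consist of $j$ and its predecessors in the order. Then $V_{ij}$ is $h^{A_j}_{ij}$ times the conditional standard deviation of $x_j$ given its predecessors. Thus
$$|V_{ij}|\le|h^{A_j}_{ij}|\,\sigma_j,$$
and $V_{ij}=0$ when $j$ comes after $i$.

(i) Rescale so that $\Sigma^{-1}$ is diagonally dominant. We first show that
$$\sum_{j\in A}|h^A_{ij}|\le1\quad\text{for all }i\text{ and }A.\tag{5}$$
For $\mathbf b\in[-1,1]^A$, the vector $E[\mathbf x\mid\mathbf x_A=\mathbf b]$ minimizes $\mathbf y^T\Sigma^{-1}\mathbf y$ subject to $\mathbf y_A=\mathbf b$. Cyclic minimization over the free coordinates converges to this minimizer. By diagonal dominance, each step preserves $[-1,1]^d$. So the minimizer lies in that cube, which gives (5).

Put $i$ in class $l$ if $2^{l-1}<\sigma_i\le2^l$. List the classes by increasing $l$, and order each class uniformly at random. For each $i$ and each non-empty class $l$, let
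$$Y_{il}=\sum_{j\in\text{class }l}|h^{A_j}_{ij}|.$$

Reveal the order of the class from last to first. Given the set of its first $n$ members, the $n$th member is uniform in that set. By (5), its term lies in $[0,1]$ and has conditional mean at most $1/n$. Since $e^y\le1+2y$ on $[0,1]$,
$$Ee^{Y_{il}}\le\prod_{n\le d}(1+2/n)\le3d^2.$$
There are at most $d^2$ pairs $(i,l)$, so some order has every $Y_{il}\le\log(3d^4)$. In that order, if $i$ lies in class $l_0$, then
$$\sum_j|V_{ij}|\le\sum_{l\le l_0}2^lY_{il}\le4\sigma_i\log(3d^4).$$

(ii) A graph of treewidth at most $t$ has a set of at most $t+1$ vertices whose removal leaves components of at most half its size. List this separator first, and recurse on the components.

The entry $V_{ij}$ is proportional to the covariance of $x_i$ and $x_j$ given the predecessors of $j$. By the Markov property, it vanishes unless $j$ lies in the separator chosen for a component containing $i$. Row $i$ thus has at most $(t+1)(1+\log_2d)$ non-zero entries. Its Euclidean norm is $\sigma_i$, and Cauchy–Schwarz finishes this part.

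(iii) Extend $\Omega$ by zeros on the hidden variables, and delete their rows from $V$.

(iv) We have $\Sigma_\Omega\preceq\Sigma'_\Omega\preceq c\Sigma_\Omega$. Keep $V$ and replace $\kappa$ by $c\kappa$. The last claim follows because diagonal covariances are 1-local. ■

## 3 The Sample Complexity of a Monotonic Fit

In practice one often imposes monotonicity as a constraint and accepts any function that fits the data. The same norms govern this procedure, through their small ball probabilities.

**Theorem 3.1 (Monotonic fits.)** *Let $0<\epsilon\le1/48$ and $b=\sqrt{2\log(4d)}$. For every $\Sigma$,*
$$\tfrac13e^{H(5\epsilon)}\le N_{\rm fit}(\epsilon)\le e^{C\,H(\epsilon/(72b))}.$$

Write $|\mathbf h|_*=(\mathbf h^T\Sigma^{-1}\mathbf h)^{1/2}$. We use four standard facts about Gaussian measure [4].

- The measure $\gamma$ is log-concave.
- A shift by $\mathbf h$ changes any probability by at most $|\mathbf h|_*/2$.
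- If $B$ is symmetric, then $\gamma(\mathbf h+B)\ge e^{-|\mathbf h|_*^2/2}\gamma(B)$.
- The isoperimetric inequality holds: $\gamma(B+\{|\mathbf h|_*\le r\})\ge\Phi(\Phi^{-1}(\gamma(B))+r)$, where $\Phi$ is the distribution function of $G$.

**Lemma 3.2** *For $0<\epsilon_0<1$, there is $\mathbf u\ge\mathbf 0$ with $|\mathbf u|_*\le6b\epsilon_0$ and $\gamma([-\mathbf u,\mathbf u])\ge\frac14e^{-4H(\epsilon_0)}$.*

*Proof:* Put $H=H(\epsilon_0)$ and apply Lemma 2.3 at $\epsilon_0/H$. By Lemma 1.3(iii), $\Delta(\Omega_l)\le2H$ for all $l$, and $\mathbf w^T\bar{\mathbf s}\le6\epsilon_0$ on $\mathcal W$.

By a union bound, the box $B_l=[-b\,\mathbf s(\Omega_l),b\,\mathbf s(\Omega_l)]$ has probability at least $\frac12$ under $N(\mathbf 0,\Sigma_{\Omega_l})$. The data processing inequality gives
$$\Delta(\Omega_l)\ge\tfrac12\log(1/\gamma(B_l))-\log2,$$
so $\gamma(B_l)\ge\frac14e^{-4H}$. By log-concavity, the same bound holds for $[-b\bar{\mathbf s},b\bar{\mathbf s}]$.

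It remains to find $\mathbf u\ge b\bar{\mathbf s}$ with $|\mathbf u|_*\le6b\epsilon_0$. If there were none, a hyperplane would strictly separate this orthant from this ellipsoid. Its normal $\mathbf w\ge\mathbf 0$ would satisfy $\mathbf w^T\bar{\mathbf s}>6\epsilon_0(\mathbf w^T\Sigma\mathbf w)^{1/2}$, a contradiction. ■

The next lemma is a known argument for small balls with random centers [7].

**Lemma 3.3** *Let $B$ be a symmetric convex set with $\gamma(B)=p>0$, and let $0<\theta<1$. With probability at least $1-\theta$ over $\mathbf x$, we have $\gamma(\mathbf x+2B)\ge p^3\theta^2$.*

*Proof:* Put $r=\sqrt{2\log(1/p)}+\sqrt{2\log(1/\theta)}$. By isoperimetry, with probability at least $1-\theta$ we have $\mathbf x\in\mathbf h+B$ for some $\mathbf h$ with $|\mathbf h|_*\le r$. Then $\mathbf x+2B$ contains $\mathbf h+B$, whose measure is at least $e^{-r^2/2}p\ge p^3\theta^2$. ■

*Proof:* **(Theorem 3.1.)** For the lower bound, fix $\mathbf w\ge\mathbf 0$ with $\mathbf w^T\Sigma\mathbf w=1$, and let $L=\mathbb P[\|\mathbf x\|_{\mathbf w}\le5\epsilon]$. Take the target $\mathrm{sign}(\mathbf w^T\mathbf x)$. Consider the consistent learner that predicts $+1$ exactly at the points that dominate a positive example.

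The slab $S=\{0\le\mathbf w^T\mathbf x\le6\epsilon\}$ has mass $p\ge2\epsilon$. A test point $\mathbf x\in S$ is classified correctly only if some example $\mathbf x'\in S$ has $\mathbf x'\le\mathbf x$. In that case
$$\|\mathbf x-\mathbf x'\|_{\mathbf w}=\mathbf w^T(\mathbf x-\mathbf x')\le6\epsilon.$$
By the midpoint argument used for (1), and since $6/\sqrt2<5$, this event has probability at most $\sqrt2pL$ for each example. The risk is therefore at least $p(1-\sqrt2NL)$, which exceeds $\epsilon$ when $N\le1/(3L)$. Taking the supremum over $\mathbf w$ proves the lower bound.

For the upper bound, take $\mathbf u$ from Lemma 3.2 with $\epsilon_0=\epsilon/(72b)$, so that $|\mathbf u|_*\le\epsilon/12$. Put
$$B=[-\mathbf u,\mathbf u],\qquad\theta=\epsilon/8,\qquad N=\lceil(\gamma(B)\theta)^{-3}\rceil.$$
Every consistent monotonic classifier is correct at $\mathbf x$ if both of the following hold:

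- $f(\mathbf x-4\mathbf u)=f(\mathbf x+4\mathbf u)$;
- each of the boxes $[\mathbf x-4\mathbf u,\mathbf x]$ and $[\mathbf x,\mathbf x+4\mathbf u]$ contains an example.

By monotonicity, the first condition fails with probability
$$\mathbb P[f(\mathbf x+4\mathbf u)=1]-\mathbb P[f(\mathbf x-4\mathbf u)=1]\le4|\mathbf u|_*.$$
The two boxes are $(\mathbf x\mp2\mathbf u)+2B$. By Lemma 3.3 and the shift bound, each has mass at least $\gamma(B)^3\theta^2$, except with probability $\theta+|\mathbf u|_*$. A box of this mass contains no example with probability at most $e^{-1/\theta}\le\theta$.

The risk is thus at most $6|\mathbf u|_*+4\theta\le\epsilon$. By Lemmas 3.2 and 1.3(ii), $\log N=O(H(\epsilon_0))$. ■

The lower bound also concerns capacity in the sense of counting dichotomies [18]. When $N<\frac13e^{H(5\epsilon)}$, the same calculation gives a slab in which, on average, at least $\epsilon N$ sample points are comparable to no other sample point of the slab. Monotonic functions realize every dichotomy of these points.

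## 4 Conclusion

For Gaussian inputs, the signs of the linear fit give the directions of a monotonic function [15]. We have shown that the set of possible linear fits also controls how hard such functions are to learn. Each fit defines a weighted $\ell_1$ norm. The Laplace transform of that norm governs the best learner, and its small ball probability governs an arbitrary monotonic fit. Our results concern sample size, and we make no claim about running time.

Two questions remain. The first is the gap in Theorem 2.1.

**Question 1** *Is $\log N_{\rm opt}(\epsilon)\le K(\epsilon)(\log d)^{O(1)}$ for every covariance, without a locality assumption?*

The Poisson construction of Section 2.1 makes sense for any input law, whereas our upper bounds use Gaussian structure.

**Question 2** *Do analogous bounds hold for the Mahalanobis densities of [15], or for log-concave densities?*

## A Some Covariance Matrices

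Let $d^{-1/2}\le\epsilon\le1/48$. Each model below is a marginal of a Gaussian on at most $d+1$ variables whose graph is a forest. By Proposition 2.6, $\log N_{\rm opt}$ equals $K$ up to factors polylogarithmic in $d$.

| Inputs | Directions | $K(\epsilon)$ |
|---|---|---|
| Independent | any | $\Theta(\sqrt d/\epsilon)$ |
| Common correlation $r\in[0,\frac12]$ | all equal | $\Theta(\min(\sqrt d,r^{-1/2})/\epsilon)$ |
| Random walk | all equal | $O(\sqrt{\log d}/\epsilon)$ |
| Random walk | alternating | $\Theta((d/\epsilon)^{2/3})$ |

To verify the table, put $\varphi(a)=-\log Ee^{-a|G|}$, which is $\Theta(\log(1+a))$.

**Independent and equally correlated inputs.** Suppose that $\Sigma_{ii}=1$ and $\Sigma\succeq\frac12I$. The inequalities of Anderson and Šidák [4] give, respectively,
$$\sum_i\varphi\Big(\frac{w_i}{\sqrt2\,\epsilon}\Big)\le-\log Ee^{-\|\mathbf x\|_{\mathbf w}/\epsilon}\le\sum_i\varphi\Big(\frac{w_i}\epsilon\Big).$$
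For common correlation $r$, concavity and symmetry place the maximum over $\mathcal W$ at
$$w_i=\big(d(1+(d-1)r)\big)^{-1/2}\le\epsilon.$$
This gives the first two rows.

Since $w_i\ge1/d$, Anderson's inequality and the volume of the $\ell_1$ ball also give
$$\mathbb P[\|\mathbf x\|_{\mathbf w}\le t]\le\mathbb P\Big[\sum_i|z_i|\le\sqrt2\,td\Big]\le(4t)^d.$$
Hence $N_{\rm fit}\ge\frac13(20\epsilon)^{-d}$, whereas $N_{\rm opt}\le d^{O(1/(r\epsilon^2))}$ for $r>0$.

**Random walk inputs.** Let $x_i=z_1+\dots+z_i$, with directions $\mathbf m$. The constraint on $\mathbf w\ge\mathbf 0$ is $\sum_jt_j^2\le1$, where $t_j=\sum_{i\ge j}m_iw_i$.

If all $m_i=1$, then
$$E\|\mathbf x\|_{\mathbf w}\le\sum_iw_i\sqrt i=\sum_jt_j\big(\sqrt j-\sqrt{j-1}\big)\le\sqrt{1+\log d}.$$
Jensen's inequality gives the third row.

For any directions, $w_i=|t_i-t_{i+1}|$ with $t_{d+1}=0$, so $\sum_iw_i\le2\sqrt d$. Let $L=\lceil(\epsilon^2d)^{1/3}\rceil$, and let $\nu$ be the law of the autoregression
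$$x_i=(1-1/L)x_{i-1}+z_i,\qquad x_0=0.$$
Its variances are at most $L$, so its divergence from the random walk is at most $d/(2L)$. The Gibbs variational inequality gives
$$K\le\frac d{2L}+\frac{2\sqrt{dL}}\epsilon=O\big((d/\epsilon)^{2/3}\big).$$

For alternating directions, $w_i=d^{-1/2}$ is feasible. Take $\lfloor d/L\rfloor$ consecutive blocks of $L$ indices. Given the earlier blocks, the sum of the $x_i$ over a block is Gaussian with variance at least $L^3/3\ge\epsilon^2d/3$. Each block therefore contributes a factor of at most $e^{-\varphi(1/\sqrt3)}$ to $Ee^{-\|\mathbf x\|_{\mathbf w}/\epsilon}$. This gives $K=\Omega(d/L)$ and proves the last row.
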